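# Noise-free wavelet reconstruction in Gaussian white noise: its price, and how to avoid the logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet rules with small mean squared error tend to produce spurious oscillations, and the classical rule that produces none loses a logarithmic factor in its rate. We determine when this conflict is unavoidable in Gaussian white noise of level $\epsilon$. Each resolution level is cut into windows of $L$ coefficients. An artefact is a window on which the signal vanishes and the norm of the estimate exceeds $\epsilon$.

On every solid set, allowing at most $V$ artefacts on average adds an explicit term to the quadratic minimax risk, up to universal constants. This explains the weak Besov spaces of maxiset theory and gives the trade-off between $L$, $V$ and the risk on Besov balls. On these balls, for $L=1$ and $V$ a power of $\epsilon$ below the effective dimension, a large variance Gaussian prior attains the exact constant.

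The conflict disappears when $L$ grows faster than every power of $\log(1/\epsilon)$, and this condition is necessary. With probability tending to one, a single explicit rule then has no artefact and is, up to constants, as smooth as the signal in all Besov and Triebel–Lizorkin norms of nonnegative smoothness. On the same event it attains the minimax order for all balls and losses of these scales that satisfy the strict embedding condition. This removes the logarithmic loss from the de-noising theorem of Donoho, Johnstone, Kerkyacharian and Picard.

*Key words and phrases:* artefacts, de-noising, maxiset, minimax, Bayesian methods.

## 1 Introduction

A wavelet estimator is judged by its error and by the absence of oscillations created by the noise. These two requirements pull in opposite directions. A clear instance appears in [Autin et al., 2006]. These authors give each coefficient a prior mixing a Dirac mass and a Gaussian law of large variance, and prove that the resulting Bayes rules have the maxiset of thresholding. In their simulations, lowering the weight of the Gaussian component removes high-frequency artefacts but eventually raises the error, and they settle on a compromise.

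The same tension runs through the minimax literature. [Donoho, 1995] and [Donoho et al., 1995, 1997] proved two properties of soft thresholding at the universal level. With probability tending to one, the reconstruction is as smooth as the signal in all Besov and Triebel–Lizorkin norms. It is also minimax within logarithmic factors for the balls and losses of these scales. For the $\mathbb L_2$ loss, and throughout the so-called regular zone, the logarithm is a real loss.

Many rules remove it for one loss or for a restricted range of losses: see [Donoho and Johnstone, 1995], [Juditsky, 1997], [Birgé and Massart, 2001], [Johnstone and Silverman, 2005] and [Zhang, 2005]. Block thresholding ([Hall et al., 1998], [Cai, 1999]) removes it for the $\mathbb L_2$ loss on $B^s_{p,q}$ when $p\ge2$. [Schmidt-Hieber, 2013] treats all $\mathbb L_p$ losses at once on Hölder balls. To our knowledge, none of these rules has been shown to keep the smoothness guarantee. In sparse regression, [Song and Cheng, 2023] relate the accuracy of minimax estimators to their number of false discoveries.

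We ask whether the compromise is a defect of particular rules or binds every estimator. The answer depends on how close to a true feature a false coefficient must lie in order to be tolerated. We measure this by a window length $L$, and denote by $V$ the expected number of artefacts allowed.

First, we compute the price of this constraint on an arbitrary solid set, up to universal constants (Theorem 1). For $L=1$ and $V$ fixed, it amounts to intersecting solid maxisets with a weak Besov space (Corollary 1). On a ball of $B^s_{p,q}$ with $s>(1/p-1/2)_+$, and for $L$ and $1/V$ at most polynomial in $1/\epsilon$, the constrained minimax risk is of order

$$\Big[\epsilon^2\Big(1+\frac{\log(1+N/V)}{L^{\kappa}}\Big)\Big]^{\frac{2s}{1+2s}},\qquad N=\epsilon^{-\frac2{1+2s}},\quad \kappa=1-\frac{(1/p-1/2)_+}{s}$$

(Theorem 2). For $L=1$ and $V$ a power of $\epsilon$ of smaller order than $N$, we obtain the exact constant and attain it with a large variance Gaussian prior (Theorem 3).

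Second, we construct one rule with both properties of universal soft thresholding and no logarithmic loss, provided $L$ exceeds every power of $\log(1/\epsilon)$ (Theorem 4). No artefact-free procedure achieves this with shorter windows (Corollary 2).

Sections 2 and 3 describe the model and the spaces. Section 4 computes the price of removing artefacts, Section 5 deals with Gaussian priors, and Section 6 with the new rule. The Appendix contains the lower bounds for general losses. The numerical constants are chosen to keep the proofs short, and we make no claim about performance in small samples.

## 2 Model and artefacts

We observe $f(t)dt+\epsilon W(dt)$ on $[0,1]$, with $0<\epsilon<1/2$, and use a periodized orthonormal wavelet basis. To lighten the notation, $f$ has mean zero. The data are then

$$y_{jk}=\beta_{jk}+\epsilon z_{jk},\qquad j\ge0,\quad 0\le k<2^j,$$

where $\beta\in\ell_2$ and the $z_{jk}$ are independent $\mathcal N(0,1)$ variables. Estimators take values in $\ell_2$ and may be randomized.

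We put $t_\epsilon=\epsilon\sqrt{\log(1/\epsilon)}$ and write $x^*(1)\ge x^*(2)\ge\cdots$ for the ordered moduli of a vector $x$. The normal distribution function is $\Phi$. Constants implied by $\lesssim$ and $\asymp$ never depend on $\epsilon$ or $\beta$.

Let $L$ be a power of two. Level $j$ is cut into consecutive *windows* of $L_j=\min(L,2^j)$ indices, and $x_B$ is the restriction of $x$ to the window $B$.

**Definition 1.** A window $B$ is an *artefact* of $\hat\beta$ if $\beta_B=0$ and $\|\hat\beta_B\|_2>\epsilon$. The number of artefacts is denoted by $\mathcal A_L$.

For $L=1$ we count the false coefficients that exceed the noise level. For larger $L$ we count only isolated blips, which occur in a stretch where the signal has no activity at that scale. Gibbs oscillations due to omitted coefficients are not counted. The tolerance $\epsilon$ makes our lower bounds relevant to rules that never vanish, such as posterior means. Our upper bounds remain true if "$\|\hat\beta_B\|_2>\epsilon$" is replaced by "$\hat\beta_B\ne0$".

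For $\Theta\subset\ell_2$, let

$$\mathcal R_\epsilon(\Theta)=\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathbb E\|\hat\beta-\beta\|_2^2 .$$

For $V>0$, let $\mathcal R_\epsilon(\Theta;L,V)$ be the same infimum restricted to estimators with $\sup_{\beta\in\Theta}\mathbb E\mathcal A_L\le V$. The set $\Theta$ is *solid* if $\beta\in\Theta$ and $|\beta'_{jk}|\le|\beta_{jk}|$ for all $j,k$ imply $\beta'\in\Theta$.

## 3 Maxisets and functional spaces

The maxiset $MS(\hat\beta,\rho_\epsilon)$ of a procedure $\hat\beta=(\hat\beta_\epsilon)$ is the set of $\beta$ such that $\mathbb E\|\hat\beta_\epsilon-\beta\|_2^2=O(\rho_\epsilon)$ as $\epsilon\to0$.

### 3.1 Functional spaces

Let $x_j(\cdot)$ be the function equal to $x_{jk}$ on $[k2^{-j},(k+1)2^{-j})$, and let $|x|_{j,p}$ be its $\mathbb L_p[0,1]$ norm.

**Definition 2.** For $s\ge0$ and $0<p,q\le\infty$, the Besov and Triebel–Lizorkin quasi-norms are

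$$\|x\|_{B^s_{p,q}}=\big\|\big(2^{j(s+1/2)}|x|_{j,p}\big)_j\big\|_{\ell_q},\qquad \|x\|_{F^s_{p,q}}=\Big\|\,\big\|\big(2^{j(s+1/2)}x_j(\cdot)\big)_j\big\|_{\ell_q}\Big\|_{\mathbb L_p},$$

with $p<\infty$ in the second case. The collection of these spaces is denoted by $\mathcal S$. For $0<r<2$, the weak Besov space $W_r$ is defined by $\sup_i i^{1/r}x^*(i)<\infty$.

For a regular enough wavelet these are the classical spaces. In particular $F^0_{p,2}=\mathbb L_p$ for $1<p<\infty$. Each quasi-norm of $\mathcal S$, raised to the power $\min(1,p,q)$, is subadditive. Given $s>0$ and $p$, we put

$$r=\frac2{1+2s},\qquad N=\epsilon^{-r},\qquad \bar s=s-\Big(\frac1p-\frac12\Big)_+,\qquad\kappa=\frac{\bar s}s .$$

Let $m_1(\beta)\ge m_2(\beta)\ge\cdots$ be the norms $\|\beta_B\|_2$ of the windows of all levels, in decreasing order.

**Lemma 1.** *Let $\bar s>0$, $\|\beta\|_{B^s_{p,q}}\le R$ and $p_0=\min(p,2)$. Then, uniformly in $L$,*

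$$\sum_k|\beta_{jk}|^{p_0}\le R^{p_0}2^{-j\bar sp_0},\qquad m_{i+\log_2L}(\beta)\lesssim L^{-\bar s}\,i^{-1/r}\quad(i\ge1).\tag{1}$$

**Proof:** The first bound follows from $|\beta|_{j,p_0}\le|\beta|_{j,p}$. The levels with $2^j<L$ contain $\log_2L$ windows. Since $\|\beta_B\|_2\le\|\beta_B\|_{p_0}$, the number of other windows with norm larger than $u$ is at most

$$\sum_j\min\big(2^j/L,\ R^{p_0}2^{-j\bar sp_0}u^{-p_0}\big)\lesssim (L^{\bar s}u)^{-r},$$

where we used $1+\bar sp_0=p_0/r$. □

The next fact is known from nonlinear approximation ([Temlyakov, 1998], [Cohen et al., 2000]).

**Lemma 2.** *If the nonzero entries of $x$ have moduli within a factor $2$ of each other, then $\|x\|_{F^s_{p,q}}\asymp\|x\|_{B^s_{p,p}}$.*

**Proof:** Any $\ell_q$ norm of a set of distinct powers of $2^{s+1/2}$ is comparable to its largest element. So we may replace $q$ by $p$, and $F^s_{p,p}=B^s_{p,p}$. □

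### 3.2 Known results

If $\Theta$ is a ball of $B^s_{p,q}$ with $\bar s>0$, then

$$\mathcal R_\epsilon(\Theta)\asymp\epsilon^{4s/(1+2s)}=\epsilon^2N.\tag{2}$$

See [Donoho and Johnstone, 1998], and [Johnstone, 2019, Chapter 12] for this full range of parameters.

At the slower rate $t_\epsilon^{4s/(1+2s)}=t_\epsilon^{2-r}$, thresholding limited to the levels $2^j\le t_\epsilon^{-2}$ has maxiset $B^{s/(1+2s)}_{2,\infty}\cap W_r$ ([Kerkyacharian and Picard, 2000]). The large variance Gaussian rules of [Autin et al., 2006] have the same maxiset.

## 4 The price of removing artefacts

### 4.1 Arbitrary procedures and solid sets

Define

$$\Lambda_i=\epsilon\sqrt{\log(e+i/V)},\qquad \Psi(\beta)=\sum_{i\ge1}\min\big(m_i(\beta)^2,\Lambda_i^2\big).$$

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds for all $\epsilon$, $L$ and $V$.*

1. *From any estimator $\tilde\beta$ for the noise level $\sqrt2\epsilon$ one can build a randomized estimator $\hat\beta$ for the level $\epsilon$ such that, for every $\beta\in\ell_2$,*
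$$\mathbb E\mathcal A_L\le V,\qquad \mathbb E\|\hat\beta-\beta\|_2^2\le C\big(\mathbb E\|\tilde\beta-\beta\|_2^2+\Psi(\beta)\big).$$
2. *For every solid set $\Theta$,*
$$c\Big(\mathcal R_\epsilon(\Theta)+\sup_\Theta\Psi\Big)\le\mathcal R_\epsilon(\Theta;L,V)\le C\Big(\mathcal R_\epsilon(\Theta)+\sup_\Theta\Psi\Big).$$

In the first part, one half of the data selects and weights the tests performed on the other half. This idea comes from multiple testing ([Rubin et al., 2006], [Wasserman and Roeder, 2009]).

**Proof of Theorem 1:** *Upper bounds.* Let $\xi$ be an independent copy of $z$. Then $y'=y+\epsilon\xi$ and $y''=y-\epsilon\xi$ are independent observations of $\beta$ with noise variance $2\epsilon^2$. Compute $\tilde\beta$ from $y'$, and list the windows on which it is nonzero as $B_1,B_2,\dots$, by decreasing norm. Put

$$v_i=\frac{\tilde\beta_{B_i}}{\|\tilde\beta_{B_i}\|_2},\qquad T_i=\langle y''_{B_i},v_i\rangle,\qquad x_i=\epsilon\sqrt{8\log(1+i/V)}.$$

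Set $\hat\beta_{B_i}=\tilde\beta_{B_i}I\{T_i>x_i\}$, and $\hat\beta=0$ on the other windows.

We work conditionally on $y'$. If $\beta_{B_i}=0$, then $\mathbb P(T_i>x_i)\le(1+i/V)^{-2}$. These bounds sum to at most $V$.

Let $\mu_i=\langle\beta_{B_i},v_i\rangle_+$. Projecting $\beta_{B_i}$ on the half-line $\mathbb R_+v_i$ gives

$$\|\beta_{B_i}\|_2^2\le\mu_i^2+\|\tilde\beta_{B_i}-\beta_{B_i}\|_2^2.$$

By Chebyshev's inequality, $\mu_i^2\,\mathbb P(T_i\le x_i)\le2x_i^2+4\epsilon^2\le20\Lambda_i^2$. The conditional risk is therefore at most

$$\|\tilde\beta-\beta\|_2^2+20\sum_i\min\big(\|\beta_{B_i}\|_2^2,\Lambda_i^2\big).$$

The square root of the last sum is at most $\|\tilde\beta-\beta\|_2+\Psi(\tilde\beta)^{1/2}$. Decreasing rearrangement is a contraction of $\ell_2$, so $\Psi(\tilde\beta)^{1/2}\le\Psi(\beta)^{1/2}+\|\tilde\beta-\beta\|_2$. This proves the first part. The upper bound of the second part follows, because

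$$\mathcal R_{\sqrt2\epsilon}(\Theta)=2\mathcal R_\epsilon(\Theta/\sqrt2)\le2\mathcal R_\epsilon(\Theta).$$

*Lower bound.* Fix $\beta\in\Theta$ and an estimator satisfying the constraint. It suffices to bound its maximal risk from below by $c\Psi(\beta)$. Now let $B_i$ be the window of norm $m_i=m_i(\beta)$. For $K=1,2,4,\dots$, put $h_K=\min(m_{2K-1},\Lambda_K/\sqrt2)$.

Let the $\omega_i$ be independent and uniform on $\{0,1\}$. Define a random signal $\theta\in\Theta$ by

$$\theta_{B_i}=\omega_i\,h_K\,\beta_{B_i}/m_i\qquad(K\le i<2K,\ h_K>0),$$

and $\theta=0$ elsewhere. Let $Q_i^0$ and $Q_i^1$ be the joint laws of the data and of $(\omega_l)_{l\neq i}$, given $\omega_i=0$ and $\omega_i=1$. Their likelihood ratio has second moment $e^{h_K^2/\epsilon^2}$ under $Q_i^0$. Hence, for every event $E$,

$$Q_i^1(E)^2\le e^{h_K^2/\epsilon^2}Q_i^0(E).\tag{3}$$

If $h_K\le2\epsilon$, any test of $\omega_i$ errs with probability at least $\Phi(-1)$. The average risk on $B_i$ is then at least $\Phi(-1)h_K^2/4$.

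Suppose $h_K>2\epsilon$. Then $x=K/V>e^8-e$ and $e^{h_K^2/\epsilon^2}\le\sqrt{2x}$. Let $E_i=\{\|\hat\beta_{B_i}\|_2>\epsilon\}$. The constraint gives $\sum_iQ_i^0(E_i)\le2V$. So at most $8V\sqrt{2x}\le K/2$ indices $i\in[K,2K)$ satisfy $\sqrt{2x}\,Q_i^0(E_i)>1/4$. For each of the others, (3) gives $Q_i^1(E_i)\le1/2$. When $\omega_i=1$ and $E_i$ fails, the error on $B_i$ is at least $h_K/2$. The average risk on $B_i$ is thus at least $h_K^2/16$.

Altogether, the average risk is at least $c\sum_KKh_K^2$. Since $\Lambda_{4K}^2\le3\Lambda_K^2$,

$$\Psi(\beta)=\sum_K\ \sum_{2K-1\le i<4K-1}\min(m_i^2,\Lambda_i^2)\le12\sum_KKh_K^2 .\qquad\square$$

**Remark 1.** The lower bound also holds, with $V+1$ in place of $V$ in $\Psi$, if we only require $\mathbb P(\mathcal A_L>V)\le1/4$ on $\Theta$. Here $V=0$ is allowed. Indeed, let $E_i'$ be the event that $E_i$ holds and at most $V$ other windows are artefacts. Then $\sum_iQ_i^0(E_i')\le2(V+1)$ and $Q_i^1(E_i)\le Q_i^1(E_i')+1/4$, and the proof applies to $E_i'$.

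### 4.2 Maxiset results

**Corollary 1.** *Let $s>0$ and $L=1$. Assume $\epsilon^{D}\le V(\epsilon)\le\epsilon^{-v}$ for small $\epsilon$, where $D>0$ and $0<v<r$.*

1. *For every procedure $\tilde\beta$ there is a procedure $\hat\beta$ with $\mathbb E\mathcal A_1\le V(\epsilon)$ at every signal and*
$$MS(\hat\beta,t_\epsilon^{2-r})\supset MS(\tilde\beta,t_\epsilon^{2-r})\cap W_r.$$
2. *Let $\Theta$ be solid and bounded in $\ell_2$. If some procedure has $\mathbb E\mathcal A_1\le V(\epsilon)$ and risk $O(t_\epsilon^{2-r})$ uniformly on $\Theta$, then $\Theta$ is bounded in $W_r$.*

**Proof:** For $\beta\in W_r$ and $K=\lceil t_\epsilon^{-r}\rceil$, we have $\Psi(\beta)\le K\Lambda_K^2+O(K^{1-2/r})=O(t_\epsilon^{2-r})$. This gives the first part.

In the second part, Theorem 1 gives $\Psi\le Mt_\epsilon^{2-r}$ on $\Theta$ for some $M$ and all small $\epsilon$. Put $c_0=(r-v)/2$, choose $A>\max(1,M/c_0)$ and let $K=\lceil At_\epsilon^{-r}\rceil$. For small $\epsilon$ we have $\Lambda_K^2\ge c_0t_\epsilon^2$, so

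$$K\min\big(\beta^*(2K)^2,c_0t_\epsilon^2\big)\le Mt_\epsilon^{2-r}.$$

By the choice of $A$, this forces $\beta^*(2K)\lesssim t_\epsilon\asymp K^{-1/r}$. As $\epsilon$ varies, $K$ takes all large integer values. Boundedness in $\ell_2$ controls the remaining ranks. □

The posterior median of [Autin et al., 2006] vanishes when $|y_{jk}|\le8t_\epsilon$ and uses $O(t_\epsilon^{-2})$ coefficients, so its expected number of artefacts tends to zero. On solid sets, the space $W_r$ in its maxiset is therefore forced by this property alone. [Autin et al., 2004] obtained $W_r$ as a limit for shrinkage rules of a prescribed form, whereas Corollary 1 assumes nothing about the form of the rule.

### 4.3 Besov balls

**Theorem 2.** *Let $\Theta$ be a ball of $B^s_{p,q}$ with $\bar s>0$, and let $D>0$. As $\epsilon\to0$, uniformly in $L\le\epsilon^{-D}$ and $V\ge\epsilon^D$,*

$$\mathcal R_\epsilon(\Theta;L,V)\asymp\Big[\epsilon^2\Big(1+\frac{\log(1+N/V)}{L^\kappa}\Big)\Big]^{2s/(1+2s)}.$$

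**Remark 2.** For $L=1$ and $V$ fixed, this is the rate of universal thresholding. For $L\asymp\log(1/\epsilon)$, $V$ fixed and $p<2$, the loss with respect to (2) is $(\log(1/\epsilon))^{(2-p)/(p(1+2s))}$, which is the factor in the bound of [Cai, 1999] for block thresholding. Both classical logarithms are thus unavoidable for any estimator that is as free of artefacts. Also, an estimator attaining (2) must produce at least a constant times $N$ false coefficients, on average, at some signal of the ball.

**Proof of Theorem 2:** Let $G=\log(e+N/V)$, which is $O(\log(1/\epsilon))$, and let $K_0=(\epsilon L^{\bar s}\sqrt G)^{-r}\le N$. Then

$$K_0\epsilon^2G=(\epsilon^2GL^{-\kappa})^{2s/(1+2s)}.$$

By Theorem 1 and (2), it suffices to show that $\epsilon^2N+\sup_\Theta\Psi\asymp\epsilon^2N+K_0\epsilon^2G$.

With $K=\lceil K_0\rceil+\log_2L\lesssim N$, Lemma 1 gives

$$\Psi(\beta)\le K\Lambda_K^2+\sum_{i>K}m_i^2\lesssim K\epsilon^2G+L^{-2\bar s}K_0^{1-2/r}\lesssim K_0\epsilon^2G+\epsilon^2\log^2(1/\epsilon).$$

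This proves the upper bound.

For the lower bound we may assume $L^\kappa\le G$, since otherwise $K_0\epsilon^2G\le\epsilon^2N$. Then $K_0\ge N/G$. Now take $K$ a power of two with $K\le K_0<2K$, and consider the level $2^j=KL$. In each of its $K$ windows put a vector of Euclidean norm $R\epsilon\sqrt G$, where $R$ is the radius of $\Theta$. This vector has a single nonzero entry if $p\le2$, and equal entries if $p>2$.

The resulting signal has Besov norm $RK^{1/r}L^{\bar s}\epsilon\sqrt G\le R$. Moreover,

$$\Lambda_{K/2}^2\ge\epsilon^2\max\big(1,G-\log(4G)\big)\gtrsim\epsilon^2G.$$

Hence $\Psi\gtrsim K_0\epsilon^2G$ at this signal. □

## 5 Gaussian priors with large variance: the exact constant

We now take $L=1$. Put

$$\lambda_j=\epsilon\sqrt{2\log\big(e+2^{j+1}(j+1)^2/V\big)},\qquad 1+\frac{\tau^2}{\epsilon^2}=\frac1{t_\epsilon},\qquad b=1-t_\epsilon,\qquad w_j=t_\epsilon^{-1/2}e^{-b\lambda_j^2/(2\epsilon^2)}.$$

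Give the coefficients the independent priors

$$\beta_{jk}\sim\frac{w_j}{1+w_j}\,\mathcal N(0,\tau^2)+\frac1{1+w_j}\,\delta_0\qquad\big(j\le\log^2(1/\epsilon)\big),\tag{4}$$

and set $\beta_{jk}=0$ at higher levels. The variance is that of [Autin et al., 2006], but the weights now depend on the level. The prior depends only on $\epsilon$ and $V$.

**Theorem 3.** *Let $\Theta$ be a ball of $B^s_{p,q}$ with $\bar s>0$. Assume that $\log V/\log(1/\epsilon)\to v\in(-\infty,r)$. Put*

$$\lambda=\epsilon\sqrt{2\log(N/V)},\qquad\Omega(u)=\sup\{\|\beta\|_2:\ \beta\in\Theta,\ \|\beta\|_\infty\le u\}.$$

*Then $\mathcal R_\epsilon(\Theta;1,V)=(1+o(1))\,\Omega(\lambda)^2$. The posterior median under (4) satisfies $\mathbb E\mathcal A_1\le V$ at every signal, and its maximal risk on $\Theta$ is $(1+o(1))\,\Omega(\lambda)^2$.*

So, for a given number of false coefficients in this range, no heavy-tailed prior and no other estimator improves on the Gaussian prior, even in the constant.

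**Proof of Theorem 3:** By solidity, $\sum\min(\beta_{jk}^2,u^2)\le\Omega(u)^2$ on $\Theta$, and $\Omega(Au)\le A\Omega(u)$ for $A\ge1$. Also $\Omega(u)^2\asymp u^{2-r}$ for small $u$. The upper bound comes from (1), and the lower bound from one level filled with equal coefficients. In particular $\Omega(\epsilon)^2\asymp\epsilon^2N=o(\Omega(\lambda)^2)$. Fix $0<\delta<1/2$.

*Lower bound.* Choose a finitely supported $\beta\in\Theta$ with $\|\beta\|_\infty\le(1-\delta)\lambda$ and $\|\beta\|_2\ge(1-2\delta)\Omega(\lambda)$. Erase each nonzero coordinate $\beta_i$ independently with probability $\delta$. Let $Q_i^0$ and $Q_i^1$ be the laws of the data given that $\beta_i$ is erased or kept, and let $E_i=\{|\hat\beta_i|>\epsilon\}$. The constraint gives $\sum_iQ_i^0(E_i)\le V/\delta$.

Put $h=|\beta_i|/\epsilon$ and $x=\log^{1/4}(1/\epsilon)$. Under $Q_i^1$, the likelihood ratio exceeds $e^{h^2/2+hx}$ with probability $1-\Phi(x)$. For small $\epsilon$, $e^{h^2/2+hx}\le(N/V)^{1-\delta}$. Therefore

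$$Q_i^1(E_i)\le1-\Phi(x)+(N/V)^{1-\delta}Q_i^0(E_i).$$

The average risk is at least

$$(1-\delta)\sum_i(|\beta_i|-\epsilon)_+^2\big(1-Q_i^1(E_i)\big)\ge(1-\delta)\Phi(x)\big(\|\beta\|_2-\Omega(\epsilon)\big)^2-\frac{\lambda^2N}{\delta}\Big(\frac VN\Big)^{\delta}.$$

The last term is $o(\Omega(\lambda)^2)$ because $v<r$. We let $\epsilon\to0$ and then $\delta\to0$.

*Upper bound.* We drop the index $k$. The posterior odds of zero are $\eta=\exp(-b(y^2-\lambda_j^2)/(2\epsilon^2))$. By [Abramovich et al., 1998], the posterior median is

$$\hat\beta=\operatorname{sign}(y)\Big(b|y|-\epsilon\sqrt b\,\Phi^{-1}\Big(\frac{1+\min(\eta,1)}2\Big)\Big)_+ .$$

It vanishes when $|y|\le\lambda_j$, so $\mathbb E\mathcal A_1\le\sum_j2^je^{-\lambda_j^2/(2\epsilon^2)}\le V$. It always lies between $0$ and $y$. When $|y|\ge\lambda_j+\epsilon$, we have $\eta\le e^{-1/4}$ and hence $|\hat\beta-y|\le t_\epsilon|y|+2\epsilon$. Considering the three ranges of $|y|$ separately gives

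$$|\hat\beta-\beta|\le\min(|\beta|,\lambda_j)+t_\epsilon|\beta|+\min\big(|\beta|,\epsilon(1+|z|)\big)+2\epsilon(1+|z|)I\{|y|>\lambda_j\}.\tag{5}$$

Put $l=\lambda_j/\epsilon$ and $g(\mu)=\mathbb E(1+|z|)^2I\{|\mu+z|>l\}$. The function $(1+|x|)e^{-x^2/4}$ and its derivative are square integrable, so translation by $\mu$ moves it by $O(\min(|\mu|,1))$ in $\mathbb L_2(\mathbb R)$. It follows that

$$g(\mu)\lesssim g(0)+\min(\mu^2,1)\lesssim l^2e^{-l^2/2}+\min(\mu^2,1).$$

The expected squares of the last three terms of (5) therefore sum, over $j\le\log^2(1/\epsilon)$ and $k$, to

$$O\big(t_\epsilon^2+\Omega(\epsilon)^2+\epsilon^2V\log^2(1/\epsilon)\big)=o(\Omega(\lambda)^2).$$

By (1), the levels above $\log^2(1/\epsilon)$ are also negligible.

It remains to sum $\min(\beta_{jk}^2,\lambda_j^2)$. If $2^j\le N\epsilon^{-\delta}$, then $\lambda_j^2\le(1+\delta/(r-v)+o(1))\lambda^2$. These levels contribute at most $(1+\delta/(r-v)+o(1))\Omega(\lambda)^2$. By (1), the other levels up to $\log^2(1/\epsilon)$ contribute at most

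$$\sum_j\lambda_j^{2-p_0}R^{p_0}2^{-j\bar sp_0}\lesssim\epsilon^2N\,\epsilon^{\delta\bar sp_0}\log^2(1/\epsilon).$$

We conclude by Minkowski's inequality and let $\delta\to0$. □

## 6 A noise-free rule without logarithmic loss

The argument of [Donoho, 1995] rests on the inequalities $|\hat\beta_{jk}|\le|\beta_{jk}|$. By Remark 1 and the proof of Theorem 2, any rule satisfying them with high probability loses the logarithm. We shall instead compare the *ordered* moduli of $\hat\beta$ and $\beta$ inside each window.

For a window $B$ of level $j$, put

$$\ell_j=\log(4^{j+1}/\epsilon),\qquad\zeta_k=\Big(\log\frac{eL_j}k+\frac{\ell_j}k\Big)^{1/2},\qquad1\le k\le L_j.$$

Call the rank $k$ *significant* if $y_B^*(k)>16\epsilon\zeta_k$. The observation of rank $k$ keeps its sign, and its modulus is replaced by

$$\max\{y_B^*(k'):\ k'\ge k,\ k'\text{ significant}\},\qquad\max\emptyset=0.\tag{6}$$

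This defines $\hat\beta$. It requires one sort per window, and for $L=1$ it is hard thresholding.

Thresholds of the form $\sqrt{\log(eL_j/k)}$ are familiar from false discovery rate and model selection rules ([Abramovich et al., 2006], [Birgé and Massart, 2001]). The term $\ell_j/k$ protects empty windows. Cutting down the largest observations was used by [Schmidt-Hieber, 2013] to handle several losses on Hölder balls.

Let $X,Y\in\mathcal S$ have parameters $(s,p,q)$ and $(s',p',q')$. The pair is *admissible* if

$$s-s'>(1/p-1/p')_+ .$$

Put $a=s+1/2$ and $a'=s'+1/2$. Let $\bar q=q$ if $X$ is a Besov space and $\bar q=p$ otherwise, and define $\bar q'$ from $Y$ in the same way. Set

$$\rho_\epsilon(X,Y)=\begin{cases}\epsilon^{1-a'/a}&\text{if }p'<\infty,\ ap>a'p'\quad\text{(regular zone)},\\[2pt] t_\epsilon^{1-a'/a}\,\big(\log\frac1\epsilon\big)^{(1/\bar q'-p/(p'\bar q))_+}&\text{if }p'<\infty,\ ap=a'p'\quad\text{(critical zone)},\\[2pt] t_\epsilon^{1-(a'-1/p')/(a-1/p)}&\text{otherwise (sparse zone)}.\end{cases}$$

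Outside the regular zone, admissibility implies $p\le p'$ and $a-1/p>a'-1/p'>0$. The Appendix shows that $\rho_\epsilon(X,Y)$ is a minimax lower bound for all estimators, with or without artefacts.

**Theorem 4.** *Let $\hat\beta$ be defined by (6) with $L=L(\epsilon)$. There are events $\mathcal E_\beta$, with $\inf_{\beta\in\ell_2}\mathbb P(\mathcal E_\beta)\to1$ as $\epsilon\to0$, on which the following statements all hold.*

1. *For every window $B$ and every $0<p\le\infty$, $\|\hat\beta_B\|_p\le2^{1+1/p}\|\beta_B\|_p$. In particular there is no artefact.*
2. *For every $X\in\mathcal S$, $\|\hat\beta\|_X\le C_X\|\beta\|_X$, where $C_X$ depends only on $X$.*
3. *Assume in addition that*
$$\log L(\epsilon)/\log\log(1/\epsilon)\to\infty.\tag{7}$$
*Then, for every admissible pair $(X,Y)$ and every $R>0$,*
$$\|\beta\|_X\le R\ \Longrightarrow\ \|\hat\beta-\beta\|_Y\le C\rho_\epsilon(X,Y)\qquad(\epsilon\le\epsilon_0),$$
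*where $C$ and $\epsilon_0$ depend only on $X$, $Y$, $R$ and the function $L(\cdot)$.*

We first study a single window. Call $B$ *good* if $z_B^*(k)\le2\zeta_k$ for all $k$, and write $\Delta=\hat\beta-\beta$.

**Proposition 1.** *A window of level $j$ fails to be good with probability at most $e^{-2\ell_j}$. On a good window, every significant rank $k$ satisfies*

$$\beta_B^*(\lceil k/2\rceil)\ge y_B^*(k)/2.\tag{8}$$

*Moreover, on a good window, for all $k$ and all $1\le d\le\infty$,*

$$\hat\beta_B^*(k)\le2\beta_B^*(\lceil k/2\rceil),\qquad\|\Delta_B\|_d\le18\epsilon\|\zeta\|_d.\tag{9}$$

**Proof of Proposition 1:** We have

$$\mathbb P\big(z_B^*(k)>2\zeta_k\big)\le\binom{L_j}ke^{-2k\zeta_k^2}\le e^{-k-2\ell_j},$$

and summing over $k$ gives the first claim.

Next, $\zeta_{\lfloor k/2\rfloor+1}^2\le2\zeta_k^2$. So on a good window,

$$y_B^*(k)\le\beta_B^*(\lceil k/2\rceil)+\epsilon z_B^*(\lfloor k/2\rfloor+1)\le\beta_B^*(\lceil k/2\rceil)+3\epsilon\zeta_k,$$

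which proves (8). The quantity (6) is nonincreasing in $k$, so it equals $\hat\beta_B^*(k)$. The first inequality of (9) now follows from (8).

Finally, an observation of significant rank is left unchanged, and one of any other rank $k$ is moved by at most $y_B^*(k)\le16\epsilon\zeta_k$. Hence, on every window,

$$\|\Delta_B\|_d\le16\epsilon\|\zeta\|_d+\epsilon\|z_B\|_d.\tag{10}$$

This gives the second inequality of (9). □

**Proof of Theorem 4:** The expected number of windows that are not good is at most $\sum_j2^je^{-2\ell_j}\le\epsilon^2$. We include in $\mathcal E_\beta$ the requirement that all windows be good. Then (9) gives statement 1, and hence statement 2 for Besov spaces.

*Statement 2 for Triebel–Lizorkin spaces.* These norms change when a level is rearranged, so we need a further argument. For $u\in\{16,32,64,\dots\}$ let

$$S_u=\{(j,k):\ u\epsilon<|\hat\beta_{jk}|\le2u\epsilon,\ |\hat\beta_{jk}|>2|\beta_{jk}|\},\qquad U_u=\{(j,k):\ |\beta_{jk}|>u\epsilon/2\}.$$

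Every nonzero entry of $\hat\beta$ exceeds $16\epsilon$ in modulus, so

$$|\hat\beta|\le2|\beta|+\sum_u2u\epsilon\,I_{S_u}.\tag{11}$$

We show that, at each level, $S_u$ is at least $u$ times smaller than $U_u$.

An index of $S_u$ satisfies $|z_{jk}|>u/2$, because $|y_{jk}|\ge|\hat\beta_{jk}|$. Its window $B$ has a significant rank $k'$ with $u\epsilon<y_B^*(k')\le2u\epsilon$, so $\zeta_{k'}<u/8$. By (8), $B$ contains at least $k'/2$ indices of $U_u$. By the definition of $\zeta_{k'}$,

$$\#(B\cap U_u)\ge\max\big(L_je^{-u^2/64},\ 32\ell_j/u^2\big).\tag{12}$$

Condition (12) is not random. Fix $j$ and $u$ such that some window of level $j$ satisfies it. Let $\nu$ be the number of indices of $U_u$ at level $j$, and let $n=\lceil\nu/u\rceil$. The windows of this level satisfying (12) contain at most $\nu e^{u^2/64}$ indices in total. The probability that at least $n$ of these have $|z_{jk}|>u/2$ is at most

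$$\Big(\frac{e\nu e^{u^2/64}e^{-u^2/8}}n\Big)^n\le\big(eu\,e^{-7u^2/64}\big)^n\le e^{-nu^2/16}.$$

By (12), $nu^2\ge\max(u^2,32\ell_j/u)\ge(32\ell_j)^{2/3}$. So this probability is at most $\exp(-u^2/32-\ell_j^{2/3}/4)$. The sum over $u$ and $j$ does not depend on $\beta$ and tends to zero.

We complete the definition of $\mathcal E_\beta$ by excluding all these events. Then $S_u$ has at most $\nu/u$ indices at level $j$, for all $j$ and $u$. For $X=F^s_{p,q}$, Lemma 2 gives

$$u\epsilon\|I_{S_u}\|_X\lesssim u^{-1/p}\,u\epsilon\|I_{U_u}\|_X\lesssim u^{-1/p}\|\beta\|_X .$$

Summing over the dyadic values of $u$ in (11) proves statement 2.

*Statement 3.* By (9), for every finite $d>2$,

$$|\Delta|_{j,p}\lesssim2^{-ja},\qquad|\Delta|_{j,\infty}\lesssim\epsilon\sqrt{\ell_j},\qquad|\Delta|_{j,d}\le C_d\,\epsilon\big(1+\ell_j^{d/2}/L_j\big)^{1/d}.\tag{13}$$

The $Y$-norm of level $j$ of $\Delta$ is $D_j=2^{ja'}|\Delta|_{j,p'}$. With $g=s-s'-(1/p-1/p')_+>0$, the first bound of (13) gives

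$$D_j\lesssim2^{-jg}.\tag{14}$$

The levels above $J=\lceil g^{-1}\log_2(1/\epsilon)\rceil$ therefore contribute $O(\epsilon)$, and we discard them. On the remaining levels, $|\Delta|_{j,\infty}\lesssim t_\epsilon$.

*Regular zone.* The levels with $2^{ja}\le\epsilon^{-1/2}$ contribute $O(t_\epsilon\epsilon^{-a'/(2a)})=o(\rho_\epsilon)$. At the other levels $j\le J$, condition (7) makes $L_j$ larger than any fixed power of $\ell_j$ for small $\epsilon$. So $|\Delta|_{j,d}\lesssim\epsilon$ for each finite $d$.

Choose $\gamma$ with $a'/a<\gamma<\min(1,p/p')$. Then choose a finite $d>\max(2,p')$ with $\gamma/p+(1-\gamma)/d\le1/p'$. Hölder's inequality gives

$$D_j\lesssim\epsilon\,2^{ja'}\min\big(1,(\epsilon2^{ja})^{-\gamma}\big).$$

This bound decreases geometrically on both sides of $2^{ja}=1/\epsilon$, where it equals $\epsilon^{1-a'/a}$.

*Sparse zone.* With the convention $p/p'=0$ when $p'=\infty$,

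$$D_j\le2^{ja'}|\Delta|_{j,p}^{p/p'}|\Delta|_{j,\infty}^{1-p/p'}\lesssim t_\epsilon^{1-p/p'}2^{j(a'-ap/p')}.\tag{15}$$

This bound increases geometrically, while (14) decreases geometrically. Both are of order $\rho_\epsilon$ when $2^{j(a-1/p)}\asymp1/t_\epsilon$.

*Critical zone.* Here $a'/a=p/p'<1$. Let $t=Ct_\epsilon$ bound the entries of $\Delta$ at the levels $j\le J$. For $i\ge0$, let $\Delta^{(i)}$ retain those entries whose modulus lies in $(2^{-i-1}t,2^{-i}t]$. By statement 2 and Lemma 2,

$$\|\Delta^{(i)}\|_{B^s_{p,\bar q}}\lesssim1,\qquad\|\Delta^{(i)}\|_Y\asymp\|\Delta^{(i)}\|_{B^{s'}_{p',\bar q'}}.$$

Apply the first inequality of (15) to $\Delta^{(i)}$, and then Hölder's inequality over the $J+1$ levels. This gives

$$\|\Delta^{(i)}\|_Y\lesssim(2^{-i}t)^{1-p/p'}J^{(1/\bar q'-p/(p'\bar q))_+}.$$

Summing over $i$ completes the proof. □

Condition (7) cannot be weakened, even for the quadratic loss alone.

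**Corollary 2.** *Fix $V>0$ and window lengths $L(\epsilon)$. The following are equivalent.*

1. *Some procedure has $\sup_{\beta\in\ell_2}\mathbb E\mathcal A_L\le V$ for small $\epsilon$, and maximal quadratic risk $O(\epsilon^{4s/(1+2s)})$ on every ball of every $B^s_{p,q}$ with $\bar s>0$.*
2. *Condition (7) holds.*

*Under (7), the rule (6) is such a procedure.*

**Proof:** If (7) fails, then $L\le\log^A(1/\epsilon)$ for some $A>0$ along a sequence $\epsilon\to0$. Take $p=1$ and $s$ so close to $1/2$ that $\kappa A<1$. By Theorem 2, the constrained risk divided by $\epsilon^{4s/(1+2s)}$ tends to infinity along this sequence.

Now assume (7) and use the rule (6). An artefact cannot be a good window, so $\mathbb E\mathcal A_L\le\epsilon^2$. The pair $(B^s_{p,q},B^0_{2,2})$ is admissible and regular. The proof for the regular zone uses only (9), so it bounds the total squared error on the good windows by $C\epsilon^{4s/(1+2s)}$, whatever the noise. By (10) and the Cauchy–Schwarz inequality, the other windows contribute at most

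$$C\epsilon^2\sum_j2^j\ell_je^{-\ell_j}\lesssim\epsilon^2$$

to the risk. □

## 7 Appendix: lower bounds for general losses

Bounds of the following type are classical; see [Donoho et al., 1995, 1997]. We include a proof that covers all the cases of Theorem 4.

**Proposition 2.** *Let $(X,Y)$ be admissible and $R>0$. There is $c>0$ such that, for small $\epsilon$ and every estimator $\tilde\beta$,*

$$\sup_{\beta\in\ell_2,\ \|\beta\|_X\le R}\mathbb P\big(\|\tilde\beta-\beta\|_Y\ge c\rho_\epsilon(X,Y)\big)\ge1/14.$$

**Proof:** Take a finite set $\mathcal J$ of levels. In each level $j\in\mathcal J$, take $n_j\ge1$ disjoint groups of $M_j=\lfloor2^j/n_j\rfloor$ indices. Let $h$ satisfy $h^2\le\frac12\epsilon^2\log(2M_j)$ for all $j\in\mathcal J$. Independently in each group, put one coefficient $\pm h$, with uniform position and sign. All other coefficients are zero.

Say that a group *fails* if the estimator errs by at least $h/2$ at one of its indices. Condition on the other groups. The events of success under the $2M_j$ possible configurations are disjoint. Compare each configuration with the zero configuration as in (3), and apply the Cauchy–Schwarz inequality. The probability of success is at most

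$$\big(e^{h^2/\epsilon^2}/(2M_j)\big)^{1/2}\le2^{-1/4}<6/7.$$

So the proportion of failed groups, averaged over $j\in\mathcal J$, is at least $1/14$ with probability at least $1/14$. On this event, at least $|\mathcal J|/28$ levels have a proportion at least $1/28$ of failed groups. By Lemma 2, on this event,

$$\|\tilde\beta-\beta\|_Y\gtrsim|\mathcal J|^{1/\bar q'}\min_{j\in\mathcal J}h\,2^{ja'}(n_j2^{-j})^{1/p'},$$

while every signal drawn satisfies

$$\|\beta\|_X\lesssim|\mathcal J|^{1/\bar q}\max_{j\in\mathcal J}h\,2^{ja}(n_j2^{-j})^{1/p}.$$

We choose the parameters as follows, with $c_1$ a small constant.

- *Regular zone:* one level with $2^{ja}\asymp1/\epsilon$, $n_j=2^j$ and $h=c_1\epsilon$.
- *Sparse zone:* one level with $2^{j(a-1/p)}\asymp1/t_\epsilon$, $n_j=1$ and $h=c_1t_\epsilon$.
- *Critical zone:* fix $1/a<x_1<x_2<1/(a-1/p)$. Let $\mathcal J$ consist of all levels with $\epsilon^{-x_1}\le2^j\le\epsilon^{-x_2}$ if $1/\bar q'>p/(p'\bar q)$, and of one such level otherwise. Take $h=c_1t_\epsilon$ and
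$$n_j=\big\lfloor2^j\big(|\mathcal J|^{-1/\bar q}\,2^{-ja}/t_\epsilon\big)^p\big\rfloor.$$
Both $n_j$ and $M_j$ then exceed a positive power of $1/\epsilon$.

In each case the condition on $h$ holds, $\|\beta\|_X\le R$, and the lower bound is of order $\rho_\epsilon(X,Y)$. □
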